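\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{times,amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inprod}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\ab}{\overline{\alpha}}
\DeclareMathOperator{\inj}{inj}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{\LARGE\bf A Simple Proof of the Nominal Theorem for Dynamic
Realization via Control Contraction Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dynamic controller of Wang and Manchester carries a path from the
reference to the plant state. Their main theorem says that the nominal closed
loop is exponentially stable and that, for large gain, the path reaches a
geodesic before the plant converges. This paper gives an elementary proof in
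their setting of a uniformly bounded control contraction metric, without
online weight adaptation or singular perturbation theory. The idea is to
compare the path with the geodesic tangent to it at its midpoint. For any
weight positive in the interior and any tolerance, a large gain keeps the path
within that tolerance of a geodesic outside a short set of times. If all
geodesics are minimal, as the original paper takes them to be, the path stays
that close to the geodesic between the current states after a short transient.
\end{abstract}

\section{Introduction}

Feedback based on a control contraction metric (CCM) needs a path between the
reference and the plant state. Building on contraction theory \cite{LS},
Manchester and Slotine \cite{MS} obtained it either by computing a minimal
geodesic or by carrying an initial path along the controlled flow. Wang and
Manchester \cite{WM} added a weighted geodesic heat flow to the second
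construction. Their main result \cite[Theorem~1]{WM} makes two claims: every
weight gives universal exponential stability, and a large gain brings the path
to a geodesic before the state reaches the reference.

The proof in \cite{WM} has three ingredients. The first is an energy
inequality. The second is a lemma which builds a cutoff from the current path,
so that the weight can be retuned online. The third is a slow--fast
decomposition, which is asserted without estimates. Making it rigorous is not
routine, because the fast system is a degenerate parabolic equation whose
equilibria may be unstable or non-isolated.

The closest other analysis we know is that of Gessow and Lopez \cite{GL}, for
fixed endpoints, constant weight and no drift. It uses LaSalle's principle in
infinite dimensions and, for a rate, a Jacobi-type equation with a curvature
bound. Estimating the energy density and selecting times of small dissipation
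are classical devices for the heat flow \cite{ES}; see also \cite{LW} for
closed curves. That a fast gradient flow stays near critical points except
during brief jumps is the theme of \cite{AR,ARS}. We borrow these ideas, but
none of the theorems.

In this paper, we keep the first ingredient of \cite{WM} and remove the other
two. The energy inequality makes the weighted covariant derivative small at
most times. At such a time the path solves the geodesic ODE with a small
forcing term, so Gronwall's inequality places it near a geodesic. We start
this comparison at the midpoint, which makes the vanishing of the weight at
the ends harmless. If the geodesic is the unique minimal one, monotonicity of
the energy covers the remaining times. The argument takes more lines than the
sketch in \cite{WM}, but it is complete, works with a fixed weight, and needs
no stability analysis of a fast subsystem.

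The word ``before'' is not quantified in \cite{WM}. We prove it in the usual
high-gain sense: for a weight positive on $(0,1)$, the path comes within any
given tolerance of a geodesic while the tracking error is still within that
tolerance of its initial value. Also, \cite[Section~II-A]{WM} identifies
curves of zero covariant derivative with shortest curves. Under that
identification we obtain tracking of the minimal geodesic at all later times.
Without it, we obtain closeness to some geodesic at most times. The robust
result \cite[Theorem~2]{WM} is not treated here.

Section~\ref{sec:pre} fixes the setting and Section~\ref{sec:main} contains
the proof. The examples of Section~\ref{sec:ex} rule out three stronger
readings of the theorem. The Appendix supplies existence and uniqueness of
solutions, which \cite{WM} takes for granted.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
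The Euclidean norm is $|\cdot|$, and $\|c\|_\infty=\max_s|c(s)|$ for a path
$c:[0,1]\to\R^n$. Let $M(x)$ be a smooth metric on $\R^n$, with inner product
$\inprod{\cdot}{\cdot}$ and norm $\|\cdot\|_M$. As in \cite{WM}, it is
\emph{uniformly bounded}: $\mu_1I\preceq M(x)\preceq\mu_2I$ with $\mu_1>0$.
In particular it is complete. The energy and covariant derivative of a path
are
\[
E(c)=\int_0^1\|c_s\|_M^2\,ds,\quad q:=\nabla_{c_s}c_s=c_{ss}+G(c,c_s),
\]
where the smooth map $G$ collects the Christoffel terms.

A \emph{geodesic} is a path with $q=0$; it has constant speed. It is
\emph{minimal} if it is a shortest path between its endpoints. Minimal
geodesics exist, and they are exactly the minimizers of $E$ among Lipschitz
paths with given endpoints. A geodesic from $x$ which is shorter than the
injectivity radius $\inj(x)$ is the only minimal geodesic between its
endpoints. This radius has a positive lower bound on compact sets, and is
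infinite if all geodesics are minimal \cite[Chs.~7, 9, 13]{dC}.

\subsection{Control Contraction Metrics}
The plant is
\begin{equation}\label{eq:plant}
\dot x=F(x,u):=\mathfrak f(x)+B(x)u
\end{equation}
with $\mathfrak f$ and $B$ smooth. A \emph{reference} $(x^*,u^*)$ is a
solution on $[0,\infty)$ with $u^*$ locally square integrable. We assume that
$M$ is a CCM with smooth gain $K(x)$ and rate $\lambda>0$, that is,
\begin{equation}\label{eq:ccm}
\delta^\top\dot M\delta+2\delta^\top M(A+BK)\delta\le-2\lambda\|\delta\|_M^2
\end{equation}
for all $x,u,\delta$. Here $A=\partial F/\partial x$, and $\dot M$ is the
derivative of $M$ in the direction $F(x,u)$. A closed loop is
\emph{universally exponentially stable} if, for every reference and every
$x(0)$, it has a unique solution on $[0,\infty)$ and
\begin{equation}\label{eq:ues}
|x(t)-x^*(t)|\le Re^{-\lambda t}|x(0)-x^*(0)|.
\end{equation}
Throughout, $\gamma(t)$ is any minimal geodesic from $x^*(t)$ to $x(t)$, and
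\[
R=\sqrt{\mu_2/\mu_1},\qquad \rho=\sqrt{\mu_2}\,|x(0)-x^*(0)|.
\]

\section{Continuous-time Dynamic Realization}\label{sec:main}

\subsection{Path Dynamics}
A \emph{weighting function} is a smooth $\alpha:[0,1]\to[0,\infty)$ with
$\alpha(0)=\alpha(1)=0$. We write $\alpha=\ab\eta$ with $\max\eta=1$, and call
$\ab$ the gain. The controller of \cite{WM} is
\begin{equation}\label{eq:ctrl}
\begin{split}
&\dot c=f+\alpha(s)q,\quad f:=F(c,\kappa_c),\quad u=\kappa_c(t,1),\\
&\kappa_c(t,s):=u^*(t)+\int_0^sK(c)c_s\,d\mathfrak s,
\end{split}
\end{equation}
started from $c(0,s)=(1-s)x^*(0)+sx(0)$. A solution on $[0,T]$ means one with
$c\in L^\infty(0,T;H^4)$ and $\dot c\in L^2(0,T;H^2)$, where $H^k$ is the
Sobolev space in $s$. This justifies the computations below for almost every
$t$. Since $\alpha$ vanishes at the ends, uniqueness for \eqref{eq:plant}
gives $c(t,0)=x^*(t)$ and $c(t,1)=x(t)$.

Let $w=\|c_s\|_M^2$, and let $D_t,D_s$ be the covariant derivatives along $c$.
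From $D_tc_s=D_s\dot c$ we get
\[
\dot w=2\inprod{D_sf}{c_s}+2\inprod{D_s(\alpha q)}{c_s}.
\]
As $f_s=(A+BK)c_s$, the first term is the left side of \eqref{eq:ccm} at
$(x,u,\delta)=(c,\kappa_c,c_s)$. In the second we use the product rule and
$w_s=2\inprod{q}{c_s}$. Thus
\begin{equation}\label{eq:key}
\dot w+2\lambda w\le(\alpha w_s)_s-2\alpha\|q\|_M^2 .
\end{equation}
Put $Q(t)=\int_0^1\eta\|q\|_M^2ds$. Integration in $s$ gives the energy
inequality of \cite{WM}, namely $\dot E+2\lambda E\le-2\ab Q$. Since
$w(0,s)\le\rho^2$,
\begin{equation}\label{eq:diss}
E(c(t))\text{ is nonincreasing},\qquad 2\ab\int_0^\infty Q\,dt\le\rho^2 .
\end{equation}
If we multiply \eqref{eq:key} by $w^{p-1}$, $p=2,3,\dots$, before integrating,
the right side is at most $-(p-1)\int\alpha w^{p-2}w_s^2\,ds\le0$. So
$\|w(t)\|_{L^p}\le\rho^2e^{-2\lambda t}$, and $p\to\infty$ yields
\begin{equation}\label{eq:speed}
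\|c_s(t,s)\|_M\le\rho e^{-\lambda t}.
\end{equation}

\subsection{Nominal State Feedback}

\begin{thm}\label{thm:main}
For any weighting function, the closed loop \eqref{eq:plant}, \eqref{eq:ctrl}
is universally exponentially stable, and
\begin{equation}\label{eq:tail}
\|c(t)-\gamma(t)\|_\infty\le2Re^{-\lambda t}|x(0)-x^*(0)|.
\end{equation}
Moreover, fix the reference, $x(0)$, a profile $\eta$ positive on $(0,1)$, and
$\varepsilon>0$. Put $h=\ab^{-1/2}$. Each of the following holds for all
sufficiently large $\ab$.
\begin{enumerate}
\item On $[0,h]$, the error $x-x^*$ stays within $\varepsilon$ of its initial
value.
\item For every $t\ge0$ outside a set of measure at most $h/2$, there is a
geodesic $\sigma$ with $\|c(t)-\sigma\|_\infty\le\varepsilon$.
\item If all geodesics are minimal, then
$\|c(t)-\gamma(t)\|_\infty\le\varepsilon$ for every $t\ge h$. For a general
metric this holds for every $t\ge t_0+h$, provided $t_0\ge0$ satisfies
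\begin{equation}\label{eq:inj}
\rho e^{-\lambda t}<\inj(x^*(t)),\quad\forall t\ge t_0.
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
The solution exists and is unique by Lemma~\ref{lem:wp}. By \eqref{eq:speed},
$c(t)$ has Riemannian length at most $\rho e^{-\lambda t}$, and hence so does
$\gamma(t)$. Both therefore lie within Euclidean distance
$Re^{-\lambda t}|x(0)-x^*(0)|$ of $x^*(t)$. This proves \eqref{eq:ues} and
\eqref{eq:tail}.

Choose $T\ge1$ such that the right side of \eqref{eq:tail} is at most
$\varepsilon$ for $t\ge T$. Only $t\in[0,T]$ remains to be considered. Below,
$C$ denotes constants independent of $\ab$ and of $t\in[0,T]$.

\emph{1)} By \eqref{eq:speed}, $(c,c_s)$ stays in a ball independent of $\ab$.
Hence $|u-u^*|\le C$ and $|\dot x|+|\dot x^*|\le C(1+|u^*|)$. The
Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:slow}
|x(t)-x(t')|+|x^*(t)-x^*(t')|\le C|t-t'|^{1/2},
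\end{equation}
and the claim follows as $h\to0$.

\emph{2)} By \eqref{eq:diss}, the set $J=\{t:Q(t)>\rho^2h\}$ has measure at
most $h/2$. Take $t\in[0,T]\setminus J$, and let $\sigma:[0,1]\to\R^n$ be the
geodesic with the same position and velocity as $c(t)$ at $s=1/2$. Its speed
is at most $\rho$, so $(\sigma,\sigma_s)$ and $(c,c_s)$ lie in a fixed ball,
on which $G$ is Lipschitz. The two paths solve
\[
c_{ss}+G(c,c_s)=q,\qquad \sigma_{ss}+G(\sigma,\sigma_s)=0 .
\]
Put $\Delta=|c-\sigma|+|c_s-\sigma_s|$. The Gronwall and Cauchy--Schwarz
inequalities give
\[
\Delta(s)\le C\Bigl|\int_{1/2}^s|q|\,d\mathfrak s\Bigr|
\le C\sqrt{h\psi(s)},
\]
where $\psi(s)=|\int_{1/2}^s\eta^{-1}d\mathfrak s|$ is finite on $(0,1)$.
Also $\Delta\le C$. Therefore
\begin{equation}\label{eq:near}
\begin{split}
&\|c(t)-\sigma\|_\infty+|E(c(t))-E(\sigma)|\le C\int_0^1\Delta\,ds\\
&\qquad\le C\int_0^1\min\bigl\{1,\sqrt{h\psi(s)}\bigr\}\,ds .
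\end{split}
\end{equation}
The last integral does not depend on $t$, and tends to $0$ with $h$ by
dominated convergence.

\emph{3)} If all geodesics are minimal, \eqref{eq:inj} holds with $t_0=0$, so
it suffices to prove the second assertion. Suppose it fails for gains
$\ab_k\to\infty$ at times $t_k\in[t_0+h_k,T]$; the index $k$ marks the
corresponding objects. Pick $t_k'\in[t_k-h_k,t_k]\setminus J_k$, and let
$\sigma_k$ be the geodesic constructed in 2) at time $t_k'$. By
\eqref{eq:diss} and \eqref{eq:near},
\begin{equation}\label{eq:chain}
\begin{split}
E(\gamma_k(t_k))\le E(c_k(t_k))&\le E(c_k(t_k'))\\
&=E(\sigma_k)+o(1).
\end{split}
\end{equation}
Along a subsequence, $t_k\to\bar t\ge t_0$ and the midpoint data of $\sigma_k$
converge, so $\sigma_k$ tends to a geodesic $\sigma$ in $C^1$. The paths
$\gamma_k(t_k)$ and $c_k(t_k)$ are uniformly bounded and uniformly Lipschitz,
so we may assume that they converge uniformly. By \eqref{eq:slow} and
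\eqref{eq:near}, all three limits join $x^*(\bar t)$ to the same point.

The length of $\sigma$ is at most
$\rho e^{-\lambda\bar t}<\inj(x^*(\bar t))$, so $\sigma$ is the only minimizer
of $E$ with these endpoints. By \eqref{eq:chain} and lower semicontinuity of
$E$, the other two limits have energy at most $E(\sigma)$. Both thus equal
$\sigma$, which contradicts
$\|c_k(t_k)-\gamma_k(t_k)\|_\infty>\varepsilon$.
\end{proof}

\begin{rem}
Items 1) and 3), with $t_0=0$, give the second claim of
\cite[Theorem~1]{WM} under that paper's notion of geodesic. Metrics with
non-minimal geodesics are covered by item 2), and also by item 3) whenever
\eqref{eq:inj} holds. For a bounded reference it always holds with some finite
$t_0$, independent of $\ab$ and $\varepsilon$. Where item 3) does not apply,
the geodesic in 2) matches the endpoints only to within $\varepsilon$, and we
do not claim that the exceptional times form an initial interval.
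\end{rem}

\begin{rem}
A single profile, such as $\eta=4s(1-s)$, serves for all systems. The proof
also applies to any solution generated by the adapted weights of \cite{WM}.
Indeed, \eqref{eq:key} allows $\alpha$ to depend on $t$, and those weights
ensure $Q\ge\tau\int_0^1\|q\|_M^2ds$ with a constant $\tau>0$. So one may take
$\psi=1/\tau$.
\end{rem}

\section{Illustrative Examples}\label{sec:ex}

First take $\dot x=-x-x^3+u$ with $M=1$, $K=0$, $\lambda=1$, $x^*=u^*=0$ and
$x(0)=1$. Geodesics are affine, and $\gamma(t,s)=sx(t)$ with $x(t)>0$. If
$c=\gamma$ on a time interval, \eqref{eq:ctrl} would give
$s\dot x=-sx-s^3x^3$ for all $s$, which is impossible. So no weight, fixed or
adapted, gives exact tracking, and the tolerance $\varepsilon$ is necessary.

In the same system, suppose that $\eta(a)=0$ for some $a\in(0,1)$. Then
$c(\cdot,a)$ solves $\dot y=-y-y^3$, and for $t>0$
\[
c(t,a)=\frac{ae^{-t}}{\sqrt{1+a^2(1-e^{-2t})}}
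>\frac{ae^{-t}}{\sqrt{2-e^{-2t}}}=ax(t).
\]
The distance from $c(t)$ to any affine path is at least half this gap,
whatever the gain. So a fixed profile must be positive on $(0,1)$.

Finally, give $\R^2$ the metric $dr^2+\varphi(r)^2d\theta^2$ in polar
coordinates, with $\varphi(r)=(r+\tanh r)/2$. It is smooth and
$I/4\preceq M\preceq I$. Let $B=0$, $K=0$ and
$\mathfrak f=-\varphi(r)\partial_r$. Then
$\nabla_\delta\mathfrak f=-\varphi'(r)\delta$, so \eqref{eq:ccm} holds with
$\lambda=1/2$. Take $x(0)=-x^*(0)=(10,0)$. By symmetry and uniqueness,
$x=-x^*$ and $c(t)$ stays on the horizontal axis, so it passes through the
origin.

For $t\le\ln2$ we have $r=|x(t)|\ge5$, because $\dot r\ge-r$. A half circle
then joins the two states with length $\pi\varphi(r)\le2r-1/2$. Any path
between them which enters the disc $|y|<1/4$ is longer. Hence
$\|c(t)-\gamma(t)\|_\infty\ge1/4$ on $[0,\ln2]$ for every gain. So for general
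metrics item 3) can fail with $t_0=0$.

\section{Conclusion}
For a uniformly bounded CCM, both claims of the nominal theorem in \cite{WM}
follow from the inequality \eqref{eq:key}, a Gronwall comparison from the
midpoint of the path, and monotonicity of the energy. The second claim holds
in the high-gain sense of Theorem~\ref{thm:main} for every fixed profile
positive on $(0,1)$, so online adaptation is unnecessary.

\section*{APPENDIX}
The following lemma is independent of the convergence argument. Its proof is a
Galerkin construction with the special basis of Temam \cite{Te}.

\begin{lem}\label{lem:wp}
For any weighting function, reference and $x(0)$, equation \eqref{eq:ctrl} has
a unique solution on every $[0,T]$, and each $c(t)$ is smooth.
\end{lem}

\begin{proof}
Constants may now depend on $\alpha$. Equip $H^k$ with the inner product
$(y,z)_k=\int_0^1(y\cdot z+\partial_s^ky\cdot\partial_s^kz)\,ds$ and norm
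$\|\cdot\|_k$. For $k\ge2$, $y\in H^{k+2}$ and $g\in H^k$, we claim that
\begin{equation}\label{eq:lin}
(y,\alpha(y_{ss}+g))_k\le C(\|y\|_k^2+\|g\|_{k-1}^2).
\end{equation}
Put $v=\partial_s^ky$ and $z=\partial_s^{k-1}g$. Up to terms bounded by the
right side, the left side is
$\int v\cdot(\alpha v_{ss}+k\alpha'v_s+\alpha z_s)\,ds$. Integration by parts
turns this into
\begin{multline*}
\frac{k-1}2\Bigl(\bigl[\alpha'|v|^2\bigr]_0^1-\int\alpha''|v|^2ds\Bigr)
-\int\alpha'v\cdot z\,ds\\
-\int\alpha(|v_s|^2+v_s\cdot z)\,ds .
\end{multline*}
Since $\alpha'(1)\le0\le\alpha'(0)$ and $|v_s|^2+v_s\cdot z\ge-|z|^2/4$, we
obtain \eqref{eq:lin}.

\emph{Uniqueness.} On bounded subsets of $H^2$, the maps
$c\mapsto G(c,c_s)\in H^1$ and $c\mapsto f\in H^2$ are Lipschitz with constant
$C(1+|u^*|)$. By \eqref{eq:lin} with $k=2$, the difference $y$ of two solutions
satisfies $\frac d{dt}\|y\|_2^2\le C(1+|u^*|^2)\|y\|_2^2$. Hence $y=0$.

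\emph{Existence.} Fix $T$ and $k\ge4$. By \eqref{eq:speed}, there is a $b$
such that $\|c(t)\|_{C^1}\le b$ for the initial path and for every solution on
any $[0,T']\subset[0,T]$. Let $\chi$ be a smooth cutoff, equal to $1$ on
$[0,b+1]$ and to $0$ beyond $b+2$. Consider
\[
\dot c=\mathcal F(t,c):=\alpha c_{ss}
+\chi(\|c\|_{C^1})\bigl(\alpha G(c,c_s)+f\bigr).
\]
Moser's inequality \cite[Ch.~13, Sec.~3]{Ta} states that
$\|\Phi(y)\|_j\le C(1+\|y\|_j)$ for smooth $\Phi$, with $C$ depending only on
$\Phi$, $j$ and a bound for $\|y\|_\infty$. Apply it to $y=(c,c_s)$ with
$j=k-1$, and then to $y=(c,\kappa_c-u^*)$ with $j=k$, recalling that $f$ is
affine in $u^*$. Together with \eqref{eq:lin}, this gives for all smooth $c$
\begin{equation}\label{eq:tame}
(c,\mathcal F(t,c))_k\le C(1+|u^*|^2)(1+\|c\|_k^2).
\end{equation}

Since $H^k$ embeds compactly and densely in $L^2$, there is an orthonormal
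basis $\phi_j$ of $L^2$ with $(\phi_j,y)_k=\nu_j(\phi_j,y)_{L^2}$ for all
$y\in H^k$. Each $\phi_j$ solves a linear ODE with constant coefficients, so
it is smooth. The $L^2$ projection $P_N$ onto the span of
$\phi_1,\dots,\phi_N$ is also orthogonal in $H^k$. By \eqref{eq:tame}, the
solutions of the finite-dimensional systems
\[
\dot c_N=P_N\mathcal F(t,c_N),\qquad c_N(0)=P_Nc(0),
\]
exist on $[0,T]$ and are bounded in $H^k$ uniformly in $N$. Their time
derivatives are then bounded in $L^2(0,T;L^2)$. By the Arzel\`a--Ascoli
theorem and interpolation, a subsequence converges in $C([0,T];H^{k-1})$. The
limit $c$ lies in $L^\infty(0,T;H^k)$ and solves $\dot c=\mathcal F(t,c)$, so
$\dot c\in L^2(0,T;H^{k-2})$.

As long as $\|c\|_{C^1}\le b+1$, this limit solves \eqref{eq:ctrl}, and
therefore $\|c\|_{C^1}\le b$. By continuity the cutoff never acts. Since $k$
is arbitrary, uniqueness shows that $c(t)$ is smooth.
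\end{proof}

\end{document}
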